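\documentclass[aps,onecolumn,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\langle#1|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{An Erd\H{o}s--Ko--Rado theorem for the fidelity of\\ zero-capacity damping and erasure channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Given unlimited uses, an erasure channel with transmission probability $0<\gamma\le\frac12$ carries a $d$-dimensional system with optimal entanglement fidelity $\gamma+\frac{1-\gamma}{d}$. What is possible with only $n$ uses? For the qubit amplitude damping channel with free forward classical communication, we prove an exact formula at every blocklength: if the $d$ lightest $n$-bit strings $x$ have weight at most $t$ and $\gamma\le\frac1{t+1}$, then the optimal fidelity is the average of $\gamma^{|x|}$ over these strings. The threshold $\frac1{t+1}$ is sharp for every $t$. For the qubit erasure channel with $\gamma\le\frac1{t+1}$, the optimal fidelity tends to $\gamma^t$ whenever $n^{t-1}\ll d\ll n^t$. For every $\gamma<\frac12$, the optimal fidelity in this range of $d$ is asymptotically within an absolute constant factor of the Ahlswede--Khachatrian bound for $t$-intersecting families, and we find the leading asymptotics of its logarithm when $\ln n\ll\ln d\ll n$.
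\end{abstract}

\maketitle

\section{Introduction}

A channel that loses its input at least half of the time gives the environment everything that it gives the receiver, so its quantum capacity is zero~\cite{BDS}. Two extreme ways of using such a channel are now well understood. At any positive rate, the fidelity is exponentially small in the number of uses~\cite{Kondra,ChengT,BeigiT}. For a fixed logical dimension $d$ and an unlimited number of uses, Castro-Landolt, Ahmed and Smith~\cite{CAS} showed that the optimal fidelity over an erasure channel with transmission probability $0<\gamma\le\frac12$ is $\gamma+\frac{1-\gamma}{d}$.

The second result says that any number of logical qubits can be sent with fidelity at least $\gamma$. It leaves open what this costs. If the number of uses and the size of each carrier are limited, how large can $d$ be before the formula fails, and what replaces it?

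We study this question for two channels. The erasure channel $\Ecal_{\gamma,q}$ delivers a $q$-dimensional input with probability $\gamma$ and otherwise outputs an orthogonal flag. The qubit amplitude damping (AD) channel $\Acal_\gamma$ has the isometric extension
\begin{align}\label{eq:U}
U\ket0=\ket{00}_{BE},\qquad U\ket1=\sqrt\gamma\,\ket{10}_{BE}+\sqrt{1-\gamma}\,\ket{01}_{BE},
\end{align}
where $B$ is the receiver and $E$ is the environment. For a channel $\Ncal$, let
\begin{align}
F_n^\star(\Ncal,d):=\sup_{\Vcal,\Dcal}\ \bra\Phi\big(\mathrm{id}\otimes\Dcal\circ\Ncal^{\otimes n}\circ\Vcal\big)(\proj\Phi)\ket\Phi ,
\end{align}
where $\ket\Phi\in\C^d\otimes\C^d$ is maximally entangled and $\Vcal,\Dcal$ range over encoding and decoding channels. We write $F_n^\to(\Ncal,d)$ for the same supremum over \emph{assisted} codes, in which the encoder may also send the decoder a free classical message. Clearly $F_n^\star\le F_n^\to$.

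For $\gamma\le\frac12$, Gamal et al.~\cite{Gamal} proved that $F_n^\to(\Acal_\gamma,2)=\frac{1+\gamma}2$ for all $n$. This bound does not depend on $n$, and neither do the bounds of~\cite{CAS} and the earlier erasure-simulation bounds of~\cite{AhmedSmith,Alhejji}. Known converses that depend on $n$ work at much larger dimensions than those of interest here. The bound of Kondra et al.~\cite[Proposition~2]{Kondra} needs $\ln d$ to be at least of order $\sqrt n$, and Wilde's second-order converse for erasure~\cite{Wilde} has a remainder $O(\ln^2 n)$ in $\ln d$. Our main result is a converse that is attained with no remainder.

\begin{theorem}[Main result]\label{thm:main}
Let $n,d,t\ge1$ be integers and $0<\gamma\le\frac1{t+1}$. Then
\begin{align}\label{eq:main}
F_n^\to(\Acal_\gamma,d)\le\gamma^t+\frac1d\sum_{j=0}^{t-1}\binom nj\big(\gamma^j-\gamma^t\big),
\end{align}
with equality whenever $\sum_{j<t}\binom nj\le d\le\sum_{j\le t}\binom nj$. If instead $\frac1{t+1}<\gamma<1$, then for all large $n$ there is a $d$ in this range for which even $F_n^\star(\Acal_\gamma,d)$ exceeds the right side of~\eqref{eq:main}.
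\end{theorem}

At $t=1$ the right side is $\gamma+\frac{1-\gamma}d$, and equality holds for $d\le n+1$. Larger values of $t$ describe what happens after that point. For large $n$ the fidelity falls in steps, and the same steps occur for erasure. To describe them, define
\begin{align}
w_{t,j}(\gamma):=\Pr[\mathrm{Bin}(t+2j,\gamma)\ge t+j],\qquad w_t(\gamma):=\sup_{j\ge0}w_{t,j}(\gamma).
\end{align}
We write $a_n\ll b_n$ for $a_n/b_n\to0$. In the next two theorems $n\to\infty$ and $d=d_n$. The symbol $F_n$ stands for either $F_n^\star(\Ncal,d)$ or $F_n^\to(\Ncal,d)$, where $\Ncal=\Ecal_{\gamma,q}$, or $\Ncal=\Acal_\gamma$ and $q=2$.

\begin{theorem}[Polynomial dimension]\label{thm:steps}
Fix $t\ge1$ and $0<\gamma<\frac12$. Let $q\ge2$, possibly depending on $n$, and suppose that $(qn)^{t-1}\ll d\ll(qn)^t$. If $\gamma\le\frac1{t+1}$, then $F_n\to\gamma^t$. For every $\gamma<\frac12$,
\begin{align}\label{eq:AK}
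w_t(\gamma)\le\liminf F_n\le\limsup F_n\le C\,w_t(\gamma),
\end{align}
where $C$ is an absolute constant. Moreover, $\limsup F_n<\gamma$ whenever $d\gg qn$.
\end{theorem}

\begin{theorem}[Superpolynomial dimension]\label{thm:exponent}
Fix $q\ge2$ and $0<\gamma<\frac12$. If $\ln n\ll\ln d\ll n$, then
\begin{align}
\ln\frac1{F_n}=(1+o(1))\,\frac{\ln d}{\ln(n/\ln d)}\,\ln\frac{1-\gamma}{\gamma}.
\end{align}
\end{theorem}

In particular, for $\gamma<\frac12$ the fidelity found in~\cite{CAS} is asymptotically attainable when $d\ll qn$ and unattainable when $d\gg qn$. Over qubit carriers, approaching it takes a number of uses exponential in the number of logical qubits.

The converses in~\cite{CAS,AhmedSmith,Alhejji} rest on the Lov\'asz number of Kneser graphs, which proves the Erd\H{o}s--Ko--Rado theorem for intersecting families. Those in~\cite{Kondra,Wilde} add signed averages over pairs of decoders that share few systems. We also use a signed average, namely the one in Friedgut's proof~\cite{Friedgut} of the weighted form of Wilson's theorem on $t$-intersecting families~\cite{Wilson}. The new step is to bound it exactly. In place of pairwise overlaps, we use one constraint on the partial transpose of a joint state of receiver and environment. Partial transposition is familiar from Rains's bound~\cite{Rains}, where it is taken between the sender and the receiver.

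The codes that attain~\eqref{eq:main} use the $d$ strings of lowest weight. For erasure, we use a single excitation spread over a block of carriers, as in~\cite{Faist,CAS}, to simulate one large carrier. We then concatenate with quantum maximum distance separable (MDS) codes.

\section{Preliminaries}

Throughout, $r:=\gamma/(1-\gamma)$, and $[s^j]f$ is the coefficient of $s^j$ in $f$. The variables $s$ and $z$ are always related by
\begin{align}\label{eq:sz}
s=\gamma+(1-\gamma)z,\qquad\text{that is,}\qquad z=(1+r)s-r .
\end{align}

\subsection{Operator inequalities}

For Hermitian operators, write $X\sqsubseteq Y$ if $-Y\preceq X\preceq Y$. This relation is preserved by sums and by positive maps. If $X\sqsubseteq Y$ and $X'\sqsubseteq Y'$, then for all vectors $u,v$,
\begin{align}\label{eq:order}
X\otimes X'\sqsubseteq Y\otimes Y',\qquad \tr(XX')\le\tr(YY'),\qquad |u^\dagger Xv|\le\tfrac12\big(u^\dagger Yu+v^\dagger Yv\big).
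\end{align}
The first two facts follow by expanding $(Y\mp X)(Y'+X')+(Y\pm X)(Y'-X')$, with tensor products and ordinary products respectively. The third follows by polarization.

\subsection{Simulation and MDS codes}

We say that $N$ uses of $\Ncal$ \emph{simulate} a channel if that channel equals $\Dcal\circ\Ncal^{\otimes N}\circ\Vcal$ for some channels $\Vcal,\Dcal$. Encoding into the strings of weight one shows that $q$ uses of $\Acal_\gamma$ simulate $\Ecal_{\gamma,q}$, with the all-zero string as the flag. For $q=2$ this is the dual-rail encoding~\cite{Duan}. Hence
\begin{align}\label{eq:rail}
F_n^\star(\Ecal_{\gamma,q},d)\le F_{qn}^\star(\Acal_\gamma,d),\qquad F_n^\to(\Ecal_{\gamma,q},d)\le F_{qn}^\to(\Acal_\gamma,d).
\end{align}
All of these quantities are nondecreasing in $n$. For Theorems~\ref{thm:steps} and~\ref{thm:exponent} it therefore suffices to bound $F_n^\to$ from above for the AD channel and $F_n^\star$ from below for the erasure channel.

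We use the following result of Grassl, Beth and R\"otteler~\cite{GBR}. For $t\ge1$, $j\ge0$ and any prime power $Q\ge t+2j$, there is a $[[t+2j,t,j+1]]_Q$ code. It encodes dimension $Q^t$ into $t+2j$ systems of dimension $Q$ and corrects any $j$ erasures. (The case $j=0$ is trivial.) Over $\Ecal_{\gamma,Q}$, it recovers its input perfectly with probability at least $w_{t,j}(\gamma)$.

\subsection{Intersecting families}

A family of sets is $t$-intersecting if any two of its members share at least $t$ elements. For $\gamma<\frac12$, the number $w_t(\gamma)$ is the largest $\gamma$-biased product measure of such a family, over all finite ground sets~\cite{AK,Filmus}. We do not use that theorem, but we need two estimates from the same subject. Both are proved in Appendix~\ref{app:intersect}.

Given $t$ and $\gamma$, define weights and a linear functional on polynomials in $s$ by
\begin{align}
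\omega_j:=\max\{\gamma^j-\gamma^t,0\},\qquad \Lambda[f]:=\sum_{j\ge0}\omega_j\,[s^j]f .
\end{align}
Note that $\omega_{j+1}\le\gamma\omega_j$ for all $j$. The right side of~\eqref{eq:main} is $\gamma^t+\Lambda[(1+s)^n]/d$. The first estimate is the eigenvalue bound of~\cite{Friedgut} in our notation.

\begin{lemma}\label{lem:friedgut}
If $0<\gamma\le\frac1{t+1}$, then $\Lambda[1]=1-\gamma^t$ and $\Lambda[z^k]\ge-\gamma^t$ for all $k\ge1$.
\end{lemma}

The second comes from the random walk picture of these families~\cite{Frankl}.

\begin{lemma}\label{lem:walk}
Let $0<\gamma<\frac12$ and $\tau:=t\gamma(1-\gamma)(1-2\gamma)$. Then $w_t(\gamma)\ge\dfrac{3r^t}{32(1+16\sqrt\tau)}$.
\end{lemma}

\section{Main results}

\subsection{The exact upper bound}

From now on $B$ and $E$ also denote all $n$ receiver and environment qubits. Let $P:=UU^\dagger$, and let $\Gamma$ denote transposition of $E$ in the computational basis.

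\begin{lemma}\label{lem:relax}
Suppose an assisted code of dimension $d$ for $\Acal_\gamma^{\otimes n}$ has fidelity $F$. Then there are an operator $\rho\succeq0$ on $BE$ and a state $\sigma$ on $E$ such that
\begin{align}\label{eq:relax}
\tr\rho\le1,\qquad \tr(\rho P^{\otimes n})\ge F,\qquad \rho^\Gamma\sqsubseteq\tfrac1d\,I_B\otimes\sigma .
\end{align}
\end{lemma}

\begin{proof}
Condition on the classical message and decompose the resulting input into pure states. The fidelity is an average over these choices. So some pure state $\ket\psi$ of the reference $R$ and the channel inputs, together with some decoder, has overlap $F'\ge F$ with $\proj\Phi$. Let $W:B\to R'B'$ be an isometric extension of this decoder, with output $R'$. For some unit vector $\ket\chi$,
\begin{align*}
\proj\Phi_{RR'}\,WU^{\otimes n}\ket\psi=\sqrt{F'}\,\ket\Phi_{RR'}\ket\chi_{B'E}.
\end{align*}
Put $\ket v:=W^\dagger\ket\Phi\ket\chi$ and
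\begin{align*}
\rho:=\tr_R\proj v=\tfrac1d\,W^\dagger\big(I_{R'}\otimes\proj\chi\big)W .
\end{align*}
Then $\tr\rho\le1$. The unit vector $U^{\otimes n}\ket\psi$ lies in the range of $I_R\otimes P^{\otimes n}$ and has inner product $\sqrt{F'}$ with $\ket v$. Hence $\tr(\rho P^{\otimes n})\ge F'$.

Write $\ket\chi=\sum_i\sqrt{p_i}\ket{b_i}\ket{e_i}$ in Schmidt form and let $\sigma:=\sum_ip_i\proj{\bar e_i}$, where the bar is complex conjugation. We have
\begin{align*}
\proj\chi^\Gamma=\sum_{i,j}\sqrt{p_ip_j}\,\ket{b_i\bar e_j}\bra{b_j\bar e_i}.
\end{align*}
On the span of the vectors $\ket{b_i\bar e_j}$, the operator $I\otimes\sigma\pm\proj\chi^\Gamma$ is a direct sum of scalars $p_i\pm p_i$ and of blocks
\begin{align*}
\begin{pmatrix}p_j&\pm\sqrt{p_ip_j}\\ \pm\sqrt{p_ip_j}&p_i\end{pmatrix}\succeq0 .
\end{align*}
On the orthogonal complement it equals $I\otimes\sigma$. Thus $\proj\chi^\Gamma\sqsubseteq I\otimes\sigma$. Since $W$ does not act on $E$ and $W^\dagger W=I_B$, the last claim follows.
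\end{proof}

We next attach to $\rho$ a generating function, in the spirit of quantum weight enumerators~\cite{ShorLaflamme}. For a single use, the vectors $\ket\xi:=\sqrt{1-\gamma}\ket{10}-\sqrt\gamma\ket{01}$ and $\ket{11}$ form an orthonormal basis of the kernel of $P$. Define
\begin{align}\label{eq:K}
K(s):=P+z\proj\xi+\big(\gamma+(1-\gamma)z^2\big)\proj{11},\qquad g(s):=\tr\big(\rho K(s)^{\otimes n}\big).
\end{align}
As a polynomial in $z$, the operator $K$ has positive semidefinite coefficients. They sum to $I$, and the constant term dominates $P$. Therefore
\begin{align}\label{eq:G}
g(s)=G(z)=\sum_{k\ge0}\mu_kz^k,\qquad \mu_k\ge0,\qquad\sum_k\mu_k\le1,\qquad\mu_0\ge F .
\end{align}

The dimension $d$ enters through the expansion in $s$. By~\eqref{eq:sz}, the entries of $K(s)$ at $\ket{00}$ and $\ket{11}$ are $1$ and $r(1-s)^2+s^2$. Its block on $\ket{10},\ket{01}$ is
\begin{align*}
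\begin{pmatrix}s&\sqrt r(1-s)\\ \sqrt r(1-s)&1-r+rs\end{pmatrix}.
\end{align*}
Set $\phi(s):=\ket{00}+\sqrt r(1-s)\ket{11}$, and let $\mathsf T$ denote transposition without conjugation. Then
\begin{align}\label{eq:KG}
K(s)^\Gamma=\phi(s)\phi(s)^{\mathsf T}+s\proj{10}+(1-r+rs)\proj{01}+s^2\proj{11}.
\end{align}
A first consequence is that $g$ is small near $s=0$.

\begin{lemma}\label{lem:small}
If $0<\gamma\le\frac12$, then $|g(s)|\le e^{3n|s|}/d$ for all $s\in\C$.
\end{lemma}

\begin{proof}
Taking complex square roots of the scalar coefficients, write~\eqref{eq:KG} as $\sum_{\alpha=1}^4u_\alpha u_\alpha^{\mathsf T}$. Then $g(s)=\sum_uu^{\mathsf T}\rho^\Gamma u$, where $u$ runs over the $4^n$ tensor products of the $u_\alpha$. We have
\begin{align*}
\tr_B\sum_\alpha u_\alpha u_\alpha^\dagger=\diag\big(1+|s|,\ r|1-s|^2+|1-r+rs|+|s|^2\big),
\end{align*}
and the same holds for the conjugate vectors. Since $r\le1$, both entries are at most $1+3|s|+2|s|^2\le e^{3|s|}$. Apply the last inequality in~\eqref{eq:order} to each pair $\bar u,u$, using~\eqref{eq:relax}, and sum over $u$.
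\end{proof}

This controls the low coefficients of $g$ only up to constant factors. The next proposition removes these factors for the combination $\Lambda[g]$. It relies on the following bound for Hankel matrices, proved in Appendix~\ref{app:hankel}. The important feature of the bound is that it loses nothing at $l=0$.

\begin{lemma}\label{lem:hankel}
Let $t\ge2$ and $0<\gamma\le\frac1{t+1}$. Put $\beta=\frac12$ if $t=2$ and $\beta=\frac34$ if $t\ge3$. For $0\le a<t$, let $H^{(a)}$ be the matrix $(\omega_{a+l+l'})$ indexed by $0\le l,l'<t-a$. There is a real symmetric matrix $Y^{(a)}$ with $H^{(a)}\sqsubseteq Y^{(a)}$ and $Y^{(a)}_{ll}\le\beta^l\omega_{a+l}$ for all $l$.
\end{lemma}

\begin{proposition}\label{prop:exact}
If $0<\gamma\le\frac1{t+1}$, then $\Lambda[g]\le\Lambda[(1+s)^n]/d$.
\end{proposition}

\begin{proof}
For $t=1$ this is Lemma~\ref{lem:small} at $s=0$. Let $t\ge2$, so that $r\le\frac12$, and put $\nu:=r/(1-r)$. Apply $\Lambda$ entrywise to obtain the Hermitian operator $X:=\Lambda[(K(s)^\Gamma)^{\otimes n}]$. If $X\sqsubseteq Y$, then~\eqref{eq:order} and~\eqref{eq:relax} give
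\begin{align}\label{eq:dual}
\Lambda[g]=\tr(\rho^\Gamma X)\le\tfrac1d\tr(\sigma\tr_BY).
\end{align}
We construct such a $Y$ with $\tr_BY\preceq\Lambda[(1+s)^n]\,I_E$.

\emph{Splitting one factor.} Let $\eta(s):=\sqrt{1-r}\,(1+\nu s)\ket{01}$ and define
\begin{align*}
M(s,s')&:=\phi(s)\phi(s')^{\mathsf T}+\eta(s)\eta(s')^{\mathsf T},\\
D^\pm(s)&:=s\proj{10}\pm rs(1+\nu s)\proj{01}+s^2\proj{11}.
\end{align*}
Since $1-r+rs=(1-r)(1+\nu s)^2-rs(1+\nu s)$, Eq.~\eqref{eq:KG} becomes $K(s)^\Gamma=M(s,s)+D^-(s)$. The vector $\eta$ is chosen so that the terms of first degree cancel in
\begin{align*}
r(1-s)(1-s')+(1-r)(1+\nu s)(1+\nu s')=1+\nu ss'.
\end{align*}
Consequently
\begin{align}\label{eq:traces}
\tr_BM(s,s')=\diag(1,\,1+\nu ss'),\qquad \tr_BD^+(s)=\diag\big(s,\ rs+(1+r\nu)s^2\big).
\end{align}

\emph{Constructing $Y$.} For $A\subseteq[n]:=\{1,\dots,n\}$, let
\begin{align*}
D^\pm_{A,a}:=[s^a]D^\pm(s)^{\otimes A},\qquad M_{A,l,l'}:=[s^ls'^{\,l'}]M(s,s')^{\otimes([n]\setminus A)}.
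\end{align*}
Expanding the tensor power gives
\begin{align*}
X=\sum_{A}\sum_{a<t}D^-_{A,a}\otimes\sum_{l,l'}H^{(a)}_{ll'}M_{A,l,l'},
\end{align*}
and we define
\begin{align*}
Y:=\sum_{A}\sum_{a<t}D^+_{A,a}\otimes\sum_{l,l'}Y^{(a)}_{ll'}M_{A,l,l'}.
\end{align*}
The matrix $D^+_{A,a}$ is diagonal and nonnegative, and $D^-_{A,a}$ has the same entries up to sign. Thus $D^-_{A,a}\sqsubseteq D^+_{A,a}$. Next, $M_{A,l,l'}=\sum_uu_lu_{l'}^{\mathsf T}$, where $u(s)=\sum_lu_ls^l$ runs over the tensor products of $\phi(s)$ and $\eta(s)$. The vectors $u_l$ are real, so the map $Z\mapsto\sum_{l,l'}Z_{ll'}M_{A,l,l'}$ is positive. Lemma~\ref{lem:hankel} and~\eqref{eq:order} now give $X\sqsubseteq Y$.

\emph{Bounding the partial trace.} By~\eqref{eq:traces}, $\tr_BY$ is diagonal. Let $\ket J$ be the basis vector of $E$ with ones on $J\subseteq[n]$. Then
\begin{align*}
\bra J\tr_BY\ket J=\sum_A\sum_{a,l}\big([s^a]p_A\big)\,Y^{(a)}_{ll}\,\nu^l\binom{|J\setminus A|}{l},
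\qquad p_A(s):=s^{|A\setminus J|}\big(rs+(1+r\nu)s^2\big)^{|A\cap J|}.
\end{align*}
All factors are nonnegative, so we may insert $Y^{(a)}_{ll}\le\beta^l\omega_{a+l}$. Summing over $a$, $l$ and $A$ gives
\begin{align}\label{eq:J}
\bra J\tr_BY\ket J\le\sum_A\Lambda\big[p_A(s)(1+\beta\nu s)^{|J\setminus A|}\big]=\Lambda\big[(1+s)^{n-|J|}\,p(s)^{|J|}\big],
\end{align}
where $p(s):=1+(\beta\nu+r)s+(1+r\nu)s^2$.

We claim that $\Lambda[pf]\le\Lambda[(1+s)f]$ for every polynomial $f$ with nonnegative coefficients. If $t=2$, then $\Lambda[s^2f]=0$ and $\beta\nu+r\le\frac12+\frac12=1$. If $t\ge3$, then $\gamma\le\frac14$, $r\le\frac13$ and $\nu\le\frac12$. In this case the claim follows from $\Lambda[s^2f]\le\gamma\Lambda[sf]$ and
\begin{align*}
\beta\nu+r+\gamma(1+r\nu)\le\tfrac38+\tfrac13+\tfrac7{24}=1 .
\end{align*}
Replacing the factors $p$ in~\eqref{eq:J} by $1+s$, one at a time, gives $\bra J\tr_BY\ket J\le\Lambda[(1+s)^n]$. Together with~\eqref{eq:dual}, this proves the proposition.
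\end{proof}

Inequality~\eqref{eq:main} follows at once. By~\eqref{eq:G}, Lemma~\ref{lem:friedgut} and Proposition~\ref{prop:exact}, every assisted code satisfies
\begin{align}
F-\gamma^t\le\mu_0-\gamma^t\sum_k\mu_k\le\sum_k\mu_k\Lambda[z^k]=\Lambda[g]\le\frac1d\sum_{j<t}\binom nj(\gamma^j-\gamma^t).
\end{align}

\subsection{Codes attaining the bound}

The first construction extends the one-bit protocol of~\cite{Gamal} to arbitrary dimension.

\begin{proposition}\label{prop:light}
For any distinct strings $x_0,\dots,x_{d-1}\in\{0,1\}^n$, with Hamming weights $|x_a|$, we have $F_n^\to(\Acal_\gamma,d)\ge\frac1d\sum_a\gamma^{|x_a|}$.
\end{proposition}

\begin{proof}
Let $Z:=\sum_a\gamma^{|x_a|}$ and read indices modulo $d$. For $c\in\{0,\dots,d-1\}$, set
\begin{align*}
V_c:=Z^{-1/2}\sum_a\gamma^{|x_{a+c}|/2}\ket{x_{a+c}}\bra a,\qquad R_c:=\sum_a\ket a\bra{x_{a+c}}.
\end{align*}
Then $\sum_cV_c^\dagger V_c=I$. The sender applies this instrument and announces $c$. The receiver applies any channel that has the contraction $R_c$ as a Kraus operator. One Kraus operator of $\Acal_\gamma^{\otimes n}$ is $A_0=\sum_x\gamma^{|x|/2}\proj x$. The entanglement fidelity of a channel is $d^{-2}$ times the sum of the squared moduli of the traces of its Kraus operators. Here it is at least $d^{-2}\sum_c|\tr(R_cA_0V_c)|^2=Z/d$.
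\end{proof}

Choosing the $d$ lightest strings proves the equality statement in Theorem~\ref{thm:main}. The message is short enough to be sent through the channel itself. As a result, the formula of~\cite{CAS} reappears between consecutive steps, even without assistance.

\begin{corollary}\label{cor:edge}
Fix $t\ge2$ and $0<\gamma\le\frac1{t+1}$. If $d/\binom n{t-1}\to\kappa\in(1,\infty)$, then
\begin{align*}
F_n^\star(\Acal_\gamma,d)\to\gamma^{t-1}\Big(\gamma+\frac{1-\gamma}{\kappa}\Big).
\end{align*}
\end{corollary}

\begin{proof}
The right side of~\eqref{eq:main} has this limit. For achievability, repeat each of the $O(\ln n)$ bits of $c$ over $\lceil\sqrt n\rceil$ uses. Each bit is decoded wrongly with probability at most $(1-\gamma)^{\sqrt n}$. Apply Proposition~\ref{prop:light} to the remaining $n-o(n)$ uses.
\end{proof}

We turn to erasure. Many small erasure channels can be exchanged for one large one, with an arbitrarily small loss in transmission probability.

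\begin{lemma}\label{lem:enlarge}
Let $0<\gamma'<\gamma<1$. There are $c>0$ and $N_0$ such that $N$ uses of $\Ecal_{\gamma,q}$ simulate $\Ecal_{\gamma',Q}$ whenever $N\ge N_0$, $q\ge2$ and $Q\le cqN$.
\end{lemma}

\begin{proof}
Let $\mathcal H\subseteq(\C^q)^{\otimes N}$ be spanned by the strings with exactly one nonzero letter. Its dimension is $(q-1)N\ge qN/2$. Encode by an isometry $V:\C^Q\to\mathcal H$. Let $S$ be the set of surviving positions, and let $\Pi_S$ project onto the strings whose nonzero letter lies in $S$. We identify the range of $\Pi_S$ with the corresponding subspace of the surviving systems. On input $\rho$, the receiver holds $\Pi_SV\rho V^\dagger\Pi_S$ plus a multiple of the all-zero state.

Let $\lambda_S$ be the least eigenvalue of $T_S:=V^\dagger\Pi_SV$. Put $L_S:=\sqrt{\lambda_S}\,T_S^{-1}V^\dagger\Pi_S$ if $\lambda_S>0$, and $L_S:=0$ otherwise. Then $L_SL_S^\dagger\preceq I$ and $L_S\Pi_SV=\sqrt{\lambda_S}\,I$, and $L_S$ annihilates the all-zero state. The receiver applies the filter $L_S$ and outputs the flag if it fails. This simulates an erasure channel with transmission probability $\mathbb E_S\lambda_S$, and further erasure gives any smaller probability.

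Take $V$ Haar random and $\epsilon:=(\gamma-\gamma')/3$. Fix $S$ and a unit vector $u$. Then $Vu$ is uniform on the unit sphere of $\mathcal H$. By concentration on the sphere~\cite[Chapter~5]{Vershynin}, $u^\dagger T_Su=\|\Pi_SVu\|^2$ differs from its mean $|S|/N$ by more than $\epsilon$ with probability at most $2e^{-c_0\epsilon^2qN}$, for an absolute constant $c_0>0$. The unit sphere of $\C^Q$ has a $\frac14$-net with at most $9^{2Q}$ points, and the norm of a Hermitian matrix is at most twice the largest modulus of its quadratic form on this net. Hence $\|T_S-\frac{|S|}NI\|\le2\epsilon$, except with probability $2\cdot9^{2Q}e^{-c_0\epsilon^2qN}$. For small $c$ and large $N_0$ this probability is at most $\epsilon$. Thus $\mathbb E_V\mathbb E_S\lambda_S\ge\gamma-3\epsilon=\gamma'$, and a suitable $V$ exists.
\end{proof}

\begin{proposition}\label{prop:mds}
Fix $t\ge1$ and $0<\gamma<1$. If $n\to\infty$, $q=q_n\ge2$ and $d\ll(qn)^t$, then $\liminf F_n^\star(\Ecal_{\gamma,q},d)\ge w_t(\gamma)$.
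\end{proposition}

\begin{proof}
Fix $j\ge0$ and $0<\gamma'<\gamma$. Form $t+2j$ blocks of $N=\lfloor n/(t+2j)\rfloor$ uses. By Lemma~\ref{lem:enlarge}, each block simulates $\Ecal_{\gamma',Q}$, where $Q$ is the largest power of two not exceeding $cqN$. For large $n$ we have $Q\ge t+2j$ and $Q^t\ge d$. A $d$-dimensional subspace of the $[[t+2j,t,j+1]]_Q$ code then has fidelity at least $w_{t,j}(\gamma')$. Let $\gamma'\to\gamma$ and take the supremum over $j$.
\end{proof}

We can now finish the proof of Theorem~\ref{thm:main}. Let $\frac1{t+1}<\gamma<1$ and $d=\lceil n^{t-1/2}\rceil$, which lies in the stated range for large $n$. The right side of~\eqref{eq:main} tends to $\gamma^t$. On the other hand, Proposition~\ref{prop:mds} and~\eqref{eq:rail} give
\begin{align}
\liminf F_n^\star(\Acal_\gamma,d)\ge w_{t,1}(\gamma)=\gamma^t\big[1+(1-\gamma)\big((t+1)\gamma-1\big)\big]>\gamma^t .
\end{align}

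\subsection{Bounds for all transmission probabilities below one half}

Above the threshold, we replace Lemma~\ref{lem:friedgut} by complex analysis. By~\eqref{eq:G}, $|G|\le1$ on the unit disk. By Lemma~\ref{lem:small}, $G$ is small near $z=-r$, which is an interior point when $\gamma<\frac12$. The disk automorphism
\begin{align}
y(z):=\frac{z+r}{1+rz}
\end{align}
sends $-r$ to $0$ and $0$ to $r$.

\begin{proposition}\label{prop:analytic}
Fix $t\ge1$ and $0<\gamma<\frac12$, and let $\tau$ be as in Lemma~\ref{lem:walk}. If $d\gg n^{t-1}$, then
\begin{align}
\limsup F_n^\to(\Acal_\gamma,d)\le r^t\min\{1,\,8/\sqrt\tau\}.
\end{align}
If $t\ge2$, the left side is also strictly less than $\gamma$.
\end{proposition}

\begin{proof}
Choose codes whose fidelities tend to the upper limit, and pass to a subsequence on which every $\mu_k$ converges. The polynomials~\eqref{eq:G} then converge locally uniformly in the open disk. We again write $G(z)=\sum_k\mu_kz^k$ for the limit. Its coefficients are nonnegative with sum at most $1$, and it suffices to bound $\mu_0$. Lemma~\ref{lem:small} and Cauchy's estimate on $|s|=1/n$ give $|[s^j]g|\le e^3n^j/d\to0$ for $j<t$. So $G$ vanishes to order at least $t$ at $-r$.

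It follows that $G/y^t$ is analytic in the disk and continuous on its closure. Write $y(e^{i\theta})=e^{i\vartheta(\theta)}$. For any polynomial $f$ with $f(0)=1$, the mean value property gives
\begin{align}\label{eq:mean}
\mu_0=r^t\sum_k\mu_k\int_{-\pi}^{\pi}e^{ik\theta-it\vartheta(\theta)}f(e^{i\theta})\,\frac{d\theta}{2\pi}.
\end{align}
Taking $f=1$ gives $\mu_0\le r^t$.

Next take $f=1-z^2$, a multiplier that Szehr and Zarouf~\cite{SZ} used to reduce the Fourier coefficients of powers of a disk automorphism. Then $f(e^{i\theta})=-2ie^{i\theta}\sin\theta$. Since $\vartheta'=(1-r^2)/(1+r^2+2r\cos\theta)$, the phase $\Psi(\theta):=(k+1)\theta-t\vartheta(\theta)$ satisfies
\begin{align*}
|\Psi''(\theta)|\ge\frac{2tr(1-r^2)}{(1+r)^4}|\sin\theta|=2\tau|\sin\theta| .
\end{align*}
Van der Corput's lemma~\cite[Chapter~VIII]{Stein} states that $|\int_Ie^{i\Psi}|\le8/\sqrt\lambda$ if $\Psi$ is smooth and real and $|\Psi''|\ge\lambda$ on the interval $I$. Therefore
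\begin{align*}
\Big|\int_0^\pi e^{i\Psi}\sin\theta\,d\theta\Big|=\Big|\int_0^1\int_{\{\theta\in(0,\pi):\,\sin\theta>u\}}e^{i\Psi}\,d\theta\,du\Big|\le\int_0^1\frac{8\,du}{\sqrt{2\tau u}}=\frac{16}{\sqrt{2\tau}}.
\end{align*}
The same bound holds on $(-\pi,0)$. Each integral in~\eqref{eq:mean} thus has modulus at most $32/(\pi\sqrt{2\tau})<8/\sqrt\tau$.

Finally, $G(-r)=0$ gives $\mu_0=-\sum_{k\ge1}\mu_k(-r)^k\le r(1-\mu_0)$, that is, $\mu_0\le\gamma$. As $r<1$, equality forces $G=\gamma+(1-\gamma)z$. This function has a simple zero, so equality is impossible for $t\ge2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:steps}]
We pass between the two channels using~\eqref{eq:rail}. Proposition~\ref{prop:mds} gives $\liminf F_n\ge w_t(\gamma)\ge\gamma^t$. If $\gamma\le\frac1{t+1}$, then~\eqref{eq:main} gives $F_n\le\gamma^t+O((qn)^{t-1}/d)$, so $F_n\to\gamma^t$. The upper bound in~\eqref{eq:AK} follows from Proposition~\ref{prop:analytic} and Lemma~\ref{lem:walk}, because $(1+16\sqrt\tau)\min\{1,8/\sqrt\tau\}\le129$. This gives $C=1376$, which we have not tried to optimize. The last assertion is Proposition~\ref{prop:analytic} with $t=2$.
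\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exponent}]
Put $L:=\ln d$ and $u:=\ln(n/L)$. Both $u$ and $L/u$ tend to infinity.

For the converse, take an assisted code for $qn$ uses of $\Acal_\gamma$ with fidelity $F$, and regard its polynomial $G$ as a function of $y$. Inverting $y(z)$ gives $s=(1-r)y/(1-ry)$, so $|s|\le|y|$ on the unit disk. Thus $|G|\le e^{3qn\epsilon}/d$ on $|y|=\epsilon$ and $|G|\le1$ on $|y|=1$, while $G\ge F$ at $y=r$. For $0<\epsilon<r$, Hadamard's three-circle theorem gives
\begin{align}
\ln\frac1F\ge\frac{\ln(1/r)}{\ln(1/\epsilon)}\,(L-3qn\epsilon).
\end{align}
With $\epsilon=L/(nu)$, the right side is $\ln(1/r)\,L(1-3q/u)/(u+\ln u)=(1-o(1))\ln(1/r)\,L/u$.

For achievability, fix $t$, $j$ and $0<\gamma'<\gamma$. Let $k:=\lceil L/(tu)\rceil$, and let $Q$ be the power of two in $[n/L,2n/L)$. Then $Q\to\infty$ and $Q^{tk}\ge d$. Form $k(t+2j)$ blocks of length
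\begin{align*}
N:=\Big\lfloor\frac n{k(t+2j)}\Big\rfloor=(1+o(1))\frac{t}{t+2j}\cdot\frac{nu}L .
\end{align*}
Since $Q\ll N$, each block simulates $\Ecal_{\gamma',Q}$ for large $n$. Using $k$ copies of the $[[t+2j,t,j+1]]_Q$ code gives $F_n^\star(\Ecal_{\gamma,q},d)\ge w_{t,j}(\gamma')^k$. For the AD channel, halving the number of uses as in~\eqref{eq:rail} changes $u$ only by $O(1)$. Letting $\gamma'\to\gamma$ and optimizing $j$, we obtain
\begin{align*}
\limsup\frac uL\ln\frac1{F_n}\le\frac1t\ln\frac1{w_t(\gamma)}.
\end{align*}
By Lemma~\ref{lem:walk}, the right side is at most $\ln(1/r)+o(1)$ as $t\to\infty$.
\end{proof}

\section{Discussion}

The fidelity $\gamma+\frac{1-\gamma}d$ describes the first step of a trade-off between fidelity, dimension and blocklength. For the assisted AD channel with $\gamma\le\frac13$, the cases $t=1$ and $t=2$ of Theorem~\ref{thm:main} show that it is attained if and only if $n\ge d-1$. For the qubit erasure channel with $\gamma\le\frac13$, Eqs.~\eqref{eq:main} and~\eqref{eq:rail} give
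\begin{align*}
F_n^\to(\Ecal_{\gamma,2},2^k)\le\gamma^2+(n+1)\,2^{-k}.
\end{align*}
Any fixed fidelity above $\gamma^2$ for $k$ logical qubits therefore needs $\Omega(2^k)$ uses.

The codes explain the steps. One excitation spread over $n$ qubits carries about $\log_2n$ logical qubits and arrives with probability $\gamma$. When $\gamma\le\frac1{t+1}$, it is optimal to send at most $t$ excitations and correct no losses. For large $n$, correcting a loss starts to help exactly at the threshold where the largest $t$-intersecting family stops being the trivial one. At $\gamma=\frac12$ there are no steps. There $w_t(\frac12)=\frac12$ for every $t$, so Proposition~\ref{prop:mds} and the case $t=1$ of~\eqref{eq:main} give the limit $\frac12$ for every polynomially bounded $d\to\infty$.

Two questions remain open. For $\frac1{t+1}<\gamma<\frac12$ we have found the fidelity in Theorem~\ref{thm:steps} only up to a constant factor, and we do not know whether it converges to $w_t(\gamma)$. Also, our exact formulas at finite $n$ and between steps concern the AD channel. We do not know the analogue of Corollary~\ref{cor:edge} for erasure, even when $d$ is proportional to $n$.

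\appendix

\section{The Hankel matrix bound}\label{app:hankel}

\begin{proof}[Proof of Lemma~\ref{lem:hankel}]
Fix $a$, and put $H:=H^{(a)}$ and $h_l:=\omega_{a+l}$. Then $h_0>0$. Define
\begin{align*}
Z:=H-\frac{hh^{\mathsf T}}{h_0},\qquad \Delta:=\diag\Big(\sum_{l'}2^{l'-l}|Z_{ll'}|\Big)_l,\qquad Y^{(a)}:=\frac{hh^{\mathsf T}}{h_0}+\Delta .
\end{align*}
For any vector $x$ we have $2|x_lx_{l'}|\le2^{l'-l}|x_l|^2+2^{l-l'}|x_{l'}|^2$. Since $Z$ is symmetric, this shows $Z\sqsubseteq\Delta$. Hence $H\sqsubseteq Y^{(a)}$.

Row $0$ and column $0$ of $Z$ vanish, so $Y^{(a)}_{00}=\omega_a$. It remains to treat $l\ge1$. If $t=2$, the only case is $a=0$ and $l=1$, where
\begin{align*}
Y^{(0)}_{11}=\frac{2\omega_1^2}{\omega_0}=\frac{2\gamma}{1+\gamma}\,\omega_1\le\frac{\omega_1}2 .
\end{align*}
If $t\ge3$, then $\gamma\le\frac14$. Both $\omega_{a+l+l'}$ and $h_lh_{l'}/h_0$ lie in $[0,\gamma^{l'}h_l]$, so $|Z_{ll'}|\le\gamma^{l'}h_l$. Therefore
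\begin{align*}
Y^{(a)}_{ll}\le h_l\Big(\gamma^l+2^{-l}\sum_{l'\ge1}(2\gamma)^{l'}\Big)\le h_l\big(4^{-l}+2^{-l}\big)\le\big(\tfrac34\big)^lh_l .
\end{align*}
\end{proof}

\section{Two estimates related to intersecting families}\label{app:intersect}

Lemma~\ref{lem:friedgut} is known~\cite{Friedgut}. We give a short proof in the present notation.

\begin{proof}[Proof of Lemma~\ref{lem:friedgut}]
The value of $\Lambda[1]$ is immediate. By partial fractions,
\begin{align*}
-\frac1{z(1-s)}=\frac1{\gamma-s}-\frac1{1-s}=\sum_{i\ge0}(\gamma^{-i-1}-1)s^i,
\qquad\text{so}\qquad \Lambda[f]=-\gamma^t\,[s^{t-1}]\frac{f}{z(1-s)}.
\end{align*}
Thus $\Lambda[z^{k+1}]=-\gamma^tb_k$, where $b_k:=[s^{t-1}]\,z^k/(1-s)$, and we must show $b_k\le1$ for all $k\ge0$. We have $b_0=1$. Since $1-z=(1+r)(1-s)$,
\begin{align*}
b_k-b_{k+1}=(1+r)[s^{t-1}]z^k=(1+r)^t\binom k{t-1}(-r)^{k-t+1}.
\end{align*}
Summing gives
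\begin{align*}
1-b_k=(1+r)^t\sum_{l=0}^{k-t}\binom{t-1+l}{l}(-r)^l ,
\end{align*}
where the sum is empty for $k<t$. Its terms alternate in sign and the first is positive. The ratio of consecutive moduli is $r(t+l)/(l+1)\le rt\le1$. Hence the sum is nonnegative.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:walk}]
Let $X_m$ be the walk from $0$ that steps up with probability $\gamma$ and down otherwise, so that $w_{t,j}(\gamma)=\Pr[X_{t+2j}\ge t]$. Let $T$ be its first visit to $t$, and put $\delta:=1-2\gamma$.

A path ending at $t$ has $r^t$ times the probability that it has under the walk with the opposite drift. For that walk, $T$ is a sum of $t$ independent first passage times, each with variance $4\gamma(1-\gamma)/\delta^3$. Its standard deviation is therefore $2\sqrt\tau/\delta^2$. By Chebyshev's inequality, there is an interval of length $8\sqrt\tau/\delta^2$ that contains $T$ with probability at least $\frac34r^t$ under the original walk. Cover it by at most $1+16\sqrt\tau$ closed intervals of length $1/(2\delta^2)$. One of them, $I$, satisfies
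\begin{align*}
\Pr[T\in I]\ge\frac{3r^t}{4(1+16\sqrt\tau)}.
\end{align*}

For an integer $0\le i\le1/(2\delta^2)$, the event $X_i\ge0$ has probability at least $\frac12$ under the unbiased walk. Comparing the two walks by the Cauchy--Schwarz inequality gives
\begin{align*}
\frac14\le\Pr[X_i\ge0]\Big(\frac1{4\gamma}+\frac1{4(1-\gamma)}\Big)^i=\frac{\Pr[X_i\ge0]}{(1-\delta^2)^i}\le2\Pr[X_i\ge0].
\end{align*}
Let $m$ be the largest integer in $I$ of the form $t+2j$ with $j\ge0$. If $T\in I$, then $0\le m-T\le1/(2\delta^2)$. The Markov property at time $T$ gives $w_t(\gamma)\ge\Pr[X_m\ge t]\ge\frac18\Pr[T\in I]$.
\end{proof}

\end{document}
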